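# Tight, Unconditional Bounds on the Deterministic Time of Unbounded-Depth Subgraph GNNs on Graph Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A Subgraph GNN with $T$ subgraphs can be run as message passing on a product graph with $Tn$ nodes. We ask whether another algorithm could reach the same answers without paying for the whole product. For networks of unbounded depth and deterministic word-RAM algorithms, we prove that at most a polylogarithmic factor can be saved in the worst case. The proof uses no complexity assumption.

Deciding whether the full-bag model GNN-SSWL+ separates two labeled $n$-node graphs of maximum degree four takes time $O(n^2\log n)$, and cannot be done in time $O(n^2/\log^C n)$ for some constant $C$. With an explicit coarsening into at most $n^\alpha$ super-nodes, the exact exponent is $1+\alpha$, for every rational $0<\alpha\le1$. Each of these problems is complete for its time bound under near-linear reductions.

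This lower bound covers a range of related tests, but not stronger ones such as 3-WL. We therefore also exhibit one fixed recurrent Subgraph GNN whose output requires the same time from every deterministic algorithm.

## 1 Introduction

Subgraph GNNs [7, 9, 21] exceed the expressive power of message passing [20] by processing many marked copies of a graph. With one copy per node, they need quadratic time even on graphs of bounded degree. Proposed remedies include sampling the copies [7] and learning which ones to keep [6, 13, 16]. Bar-Shalom, Eitan, Frasca and Maron [3] instead coarsen the graph $G$ into $T$ super-nodes and run their network, CS-GNN, on the Cartesian product $\mathcal T(G)\square G$.

These methods raise the question of whether the full bag does any work that a cheaper method could not. Its $n$ copies differ only in the position of one mark, and the whole product has a description of linear size. One might therefore hope that a good coarsening, or a good algorithm, avoids most of the computation. We show that it cannot in general. The bag size measures a real computational resource.

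**Our approach.** We show that message passing on the product of two sparse graphs can run any program whose running time is, up to logarithms, the size of the product. There are three steps.

First, we route the memory accesses of a RAM through a network laid out on a Boolean cube. Every connection flips a fixed set of index bits. Second, we cut the index into two parts. The computation then factors into two small tables, one for the subgraph dimension and one for the node dimension. Third, we encode the tables by parity gadgets, so that two graphs are separated exactly when the program accepts. Each step loses only polylogarithmic factors, so the time hierarchy theorem gives the exact exponent.

**Contributions.** For unbounded depth and deterministic word RAMs, we prove:

1. matching upper and lower bounds, up to polylogarithmic factors, for deciding what the full bag separates on labeled graphs of bounded degree;
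2. the corresponding bounds for CS-GNN under an explicit coarsening, at bag size $n^\alpha$ for each rational $0<\alpha\le 1$;
3. the same bounds for evaluating one fixed recurrent network of constant width;
4. completeness of these problems, so that a polynomially faster algorithm, even a randomized one, would speed up every problem with the same deterministic time bound.

## 2 Related work

**Subgraph GNNs.** Frasca et al. [9] bound node-based Subgraph GNNs by 3-WL. Zhang et al. [21] classify their aggregation schemes, identify GNN-SSWL+ as a strongest one, and introduce localized versions of 2-FWL. The product-graph view is due to [2], and [3] extends it to coarsenings. These works compare architectures with one another. Our bounds apply to arbitrary algorithms.

**Time lower bounds.** Subgraph GNNs compute distances, so the hardness of the diameter [17] gives a quadratic barrier to evaluating them. That barrier assumes the Strong Exponential Time Hypothesis (SETH), and it does not address which graphs they separate.

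Unconditional bounds from the time hierarchy theorem go back to Adachi, Iwata and Kasai [1]. They were developed for existential pebble games [4] and for intersections of tree automata [18]. The closest result is an unconditional $n^{\Omega(k)}$ bound for $k$-WL equivalence, for all sufficiently large fixed $k$ [15]. These bounds lose a constant factor in the exponent. Subgraph GNNs have order two, where such a loss can leave nothing. We know of no earlier unconditional superlinear bound for their equivalence problem.

**Techniques.** Simulating a RAM by a cyclic circuit of near-linear size, with memory that is read only once, is an idea of Heath, Kolesnikov and Ostrovsky [12] and Heath [11]. Lemma A.2 is the classical packing property of the butterfly [14]. We give a self-contained simulation because we need it to factor into two small tables. Our parity gadgets are those of Cai, Fürer and Immerman [8]. Using them as one-way switches follows Grohe [10], although our switches must act on pairs of nodes that lie far apart.

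## 3 Preliminaries

**Notation.** Graphs are undirected and given by adjacency lists. Nodes carry labels of $O(\log n)$ bits. The notation $\tilde O$ hides polylogarithmic factors, and $\{\!\{\cdot\}\!\}$ denotes a multiset.

**Model of computation.** Unless stated otherwise, algorithms are deterministic RAMs with $O(\log N)$-bit words on inputs of length $N$. They have the usual arithmetic, Boolean and indirect-addressing instructions. For polynomial running times, this model and the logarithmic-cost RAM simulate each other with polylogarithmic overhead. The hierarchy theorem of Cook and Reckhow [22] therefore gives the following.

**Fact 3.1.** For every rational $\gamma>1$ there are a constant $a$ and a language that is decidable in time $O(N^\gamma)$ but not in time $O(N^\gamma/\log^aN)$.

**Coarsenings and products.** A coarsening $\mathcal T$ partitions the nodes into super-nodes. Two super-nodes are adjacent if an edge joins them. The product $\mathcal T(G)\square G$ has nodes $(S,v)$, and those with a common $S$ form a *row*. The *horizontal* neighbors of $(S,v)$ are the pairs $(S,v')$ with $v'\sim v$. Its *vertical* neighbors are the pairs $(S',v)$ with $S'\sim S$.

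We use two equivariant coarsenings. The first, $\mathcal T_{\rm id}$, consists of all singletons and gives the full bag. For the second, one bit of each label is called the *flag*. The coarsening $\mathcal T_{\rm flag}$ makes each flagged node a singleton and merges all other nodes into one super-node $S_0$.

A *setting* is either $(\mathcal T_{\rm id},1)$, or $(\mathcal T_{\rm flag},\alpha)$ with $0<\alpha\le1$ rational. Let $\mathcal G(\mathcal T,\alpha)$ be the class of graphs of maximum degree at most four with at most $n^\alpha$ super-nodes. Their products have $O(n^{1+\alpha})$ edges.

**Tests.** A *test* assigns the answer "separated" or "not separated" to every two graphs of the same order. The following tests refine colors on both graphs, with a shared palette, until they are stable. Each update retains the old color.

- $\mathsf{Cart}(\mathcal T)$ first colors $(S,v)$ by the label of $v$ and by whether $v\in S$. It updates by the horizontal and the vertical multiset of colors. It compares the multisets of stable colors.
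- $\mathsf{CS}(\mathcal T)$ also aggregates over the pairs $(S',v)$ with $v\in S'$, and over the pairs $(S,v')$ with $v'\in S$. These messages are tagged with the $S_n$-orbit of the four indices involved. It compares the multisets of row multisets.
- $\mathsf{CS}^+(\mathcal T)$ adds the multiset of distances from $v$ to the nodes of $S$ to the initial color of $\mathsf{CS}(\mathcal T)$.
- $\mathsf{Loc}$ first colors each node pair $(u,v)$ by its labels, equality and adjacency. It updates a coloring $\chi$ by $\chi(v,u)$, $\chi(u,u)$, $\chi(v,v)$, the multisets of colors in row $u$ and in column $v$, and
$$\{\!\{(\chi(u,w),\chi(w,v)):w\sim u\}\!\},\qquad \{\!\{(\chi(u,w),\chi(w,v)):w\sim v\}\!\}.$$
It also compares the multisets of row multisets.

The test $\mathsf{CS}$ is the general CS-GNN layer [3, Definition A.5] with injective functions and unbounded depth. For $\mathcal T_{\rm id}$ it has the power of GNN-SSWL+ [3, Appendix D.1]. The test $\mathsf{CS}^+$ covers all four marking policies of [3], and $\mathsf{Loc}$ includes the localized 2-FWL updates of [21].

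A test is *intermediate for $\mathcal T$* if it separates every pair that $\mathsf{Cart}(\mathcal T)$ separates, and only pairs that $\mathsf{CS}^+(\mathcal T)$ or $\mathsf{Loc}$ separates. All four tests above are intermediate.

## 4 Computing on the product graph

**Overview.** Section 4.1 turns a program into two small tables. Section 4.2 turns the tables into two graphs. Section 4.3 states the resulting time bounds. All proofs are in the appendix.

### 4.1 Programs as pair systems

**Definition 4.1 (Pair system).** A pair system has disjoint finite sets $R$ of *row states* and $C$ of *column states*, and one further state $o$. Every state has a *sort*, and $o$ is alone in its sort.

A *rule* has a set of row instances in $(R\cup\{o\})^2\times R$ and a set of column instances in $(C\cup\{o\})^2\times C$. All instances of one rule have the same sequence of sorts.

The *derivable* pairs form the least set that contains $(o,o)$ and has the following property. Let $(a_1,a_2,a_3)$ be a row instance and $(a_1',a_2',a_3')$ a column instance of the same rule. If $(a_1,a_1')$ and $(a_2,a_2')$ are derivable, then so is $(a_3,a_3')$.

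The *goal* is a specified pair $(g,g')\in R\times C$ of states of the same sort.

A pair system is essentially the product of two tree automata. Its description has the size of the sum of its two sides, but it can carry a computation as long as their product.

**Proposition 4.2 (Factoring a computation).** Let $0<\alpha\le1$ be rational, and let a language $\mathcal L$ be decidable in time $O(N^{1+\alpha})$. From an input $\xi$ of length $N$, one can compute in time $\tilde O(N)$ a pair system with $\tilde O(N^\alpha)$ row instances and $\tilde O(N)$ column instances whose goal is derivable if and only if $\xi\in\mathcal L$.

### 4.2 Construction of the graphs

**Equations.** Add a state $f$ of a new sort. Add a *final rule* with the single row instance $(g,g,f)$ and the single column instance $(g',g',f)$.

Regard each state as a variable over $\mathbb F_2$. Give each rule $\rho$ four *key* variables $k_{\rho jh}$, where $j,h\in\{1,2\}$. For each instance $e=(a_1,a_2,a_3)$ of $\rho$, introduce six private variables $e_{jh},e_j$ and seven equations:
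$$a_j+k_{\rho jh}+e_{jh}=0,\qquad e_{j1}+e_{j2}+e_j=0,\qquad e_1+e_2+a_3=0.\tag{1}$$
The keys let a row instance interact only with instances of the same rule. The detour through $e_{j1}$ and $e_{j2}$ prevents inference from a conclusion back to a premise.

The two equations containing $f$ are the *final equations*. The graph $G$ is built from system (1). The graph $H$ is built from the same system, except that the final row equation has right-hand side $1$.

**Cells.** Each equation gives a *cell* of four nodes, namely its satisfying assignments. Each occurrence of a variable in an equation gives a cell of two nodes, namely the two values of that variable. We write $x(a)$ for the value that node $x$ gives to variable $a$.

Link each equation cell to its three occurrence cells. For each variable, link its occurrence cells in a path, with the occurrences in row instances first. Join two nodes of linked cells if they agree on their common variable. Keep only the connected component containing the cells of $f$. It is a union of cells, and these cells are the same for $G$ and $H$.

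Label each node by the name of its cell, and flag the cells that come from row instances. Both graphs have maximum degree four and at most $70$ nodes per instance.

**Proposition 4.3 (Separation equals derivability).** Let $\mathcal T\in\{\mathcal T_{\rm id},\mathcal T_{\rm flag}\}$.

1. If the goal is derivable, then $\mathsf{Cart}(\mathcal T)$ separates $G$ and $H$.
2. Otherwise neither $\mathsf{CS}^+(\mathcal T)$ nor $\mathsf{Loc}$ separates them.

Both statements remain true if the same isolated, unflagged nodes, with new distinct labels, are added to both graphs.

### 4.3 Time bounds

Call a problem *$\gamma$-hard* if every language decidable in time $O(N^\gamma)$ has a many-one reduction to it that runs in time $\tilde O(N)$.

**Theorem 4.4 (The cost of distinguishing power).** Fix a setting $(\mathcal T,\alpha)$ and consider pairs of $n$-node graphs in $\mathcal G(\mathcal T,\alpha)$.

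1. The tests $\mathsf{Cart}(\mathcal T)$ and $\mathsf{CS}(\mathcal T)$ can be decided in time $O(n^{1+\alpha}\log n)$.
2. Every test that is intermediate for $\mathcal T$ is $(1+\alpha)$-hard.
3. There is a constant $C$ such that no deterministic word RAM decides such a test in time $O(n^{1+\alpha}/\log^Cn)$.

For the full bag, this constrains every deterministic method that runs in time $O(n^{2-\varepsilon})$ on graphs of degree at most four, however it selects or coarsens subgraphs. Either it misses a pair that the full bag separates, or it separates a pair that even $\mathsf{Loc}$ does not.

The next theorem concerns the values that a network computes. It applies however expressive the competing method is.

**Theorem 4.5 (The cost of one fixed network).** There is a CS-GNN layer with fixed weights and constant width, together with a fixed readout, whose iteration reaches a fixed point on every input. In every setting $(\mathcal T,\alpha)$, its output at the fixed point satisfies the following.

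1. It can be computed on $\mathcal G(\mathcal T,\alpha)$ in time $O(n^{1+\alpha})$.
2. Deciding whether it is nonzero is $(1+\alpha)$-hard, even on graphs in this class with maximum degree three and at most $16$ labels.
3. There is a constant $C$ such that no deterministic word RAM computes it on these graphs in time $O(n^{1+\alpha}/\log^Cn)$.

Hardness also has a consequence for randomized algorithms.

**Corollary 4.6.** Let $0<\varepsilon<1$. Suppose a bounded-error randomized algorithm solves one of these problems in the setting $(\mathcal T_{\rm id},1)$ in time $O(n^{2-\varepsilon})$. Then every language decidable in deterministic quadratic time has a bounded-error algorithm running in time $\tilde O(N^{2-\varepsilon})$.

These languages include Orthogonal Vectors, so randomized SETH would fail [19].

## 5 Conclusions

On sparse graphs, unbounded-depth message passing with $n^\alpha$ subgraphs is complete for deterministic time $n^{1+\alpha}$, up to polylogarithmic factors. In particular, no deterministic algorithm reproduces the distinguishing power of the full bag exactly in truly subquadratic time. Two natural next questions are the exact exponent for Subgraph GNNs of higher order, and whether some strictly stronger test runs in subquadratic time on all sparse graphs.

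**Limitations.** Our bounds are worst-case and require unbounded depth. The unconditional ones concern deterministic algorithms. For bags smaller than the full one they use $\mathcal T_{\rm flag}$, and we make no claim about spectral clustering. Theorem 4.4 does not cover Subgraph GNNs without vertical messages, or tests beyond the intermediate range such as 3-WL.

# Appendix

Appendix A proves Proposition 4.2. Appendix B proves Proposition 4.3. Appendix C derives the results of Section 4.3.

## A Factoring a computation

### A.1 Reading each address once

**Lemma A.1.** In time $\tilde O(N)$ one can compute from $\xi$:

- integers $\ell_1<\ell$ with $2^{\ell_1}=\tilde O(N)$ and $2^{\ell-\ell_1}=\tilde O(N^\alpha)$;
- a bit string $\hat\xi$ of length $2^{\ell_1}$;
- a bit string $s_0$ and Boolean circuits $\mathrm{addr}$ and $\mathrm{next}$, all of polylogarithmic size.

They have the following property. Put $t=2^{\ell-1}$, and for $0\le i<t$ define
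$$a_i=\mathrm{addr}(s_i)\in[0,2t),\qquad m_i=\begin{cases}s_{a_i}&a_i<t,\\0&a_i\ge t,\end{cases}\qquad s_{i+1}=\mathrm{next}\big(s_i,m_i,\hat\xi_{i\bmod 2^{\ell_1}}\big).$$
Then $a_i\le i$ or $a_i\ge t$ for every $i$, the addresses $a_i$ are distinct, and the first bit of $s_{t-1}$ is $1$ exactly when $\xi\in\mathcal L$.

*Proof.* Take a RAM for $\mathcal L$ with word size $\lambda=O(\log N)$. We may assume that it has a constant number of registers and makes one memory access per instruction. Represent its memory by a binary trie of depth $\lambda$. An inner record holds two pointers, a leaf record holds one word, and a null pointer represents an all-zero subtree.

The string $s_i$ holds $i$, the program counter, the registers, the root pointer, a buffer of $\lambda+1$ records, and one *output record*. A pointer is the number of the step whose string holds the desired output record.

To access memory, follow the pointers from the root to the leaf, one per step, and copy the records into the buffer. Read or modify the leaf. Then output fresh copies of these records from the leaf upward, redirecting each pointer on the path to the copy just output. Finally update the root pointer.

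Each pointer has a single place in the current trie and is discarded after it is followed. No pointer is therefore followed twice. A step $i$ that follows no pointer uses the address $t+i$. This makes all addresses distinct.

Pad every access to the same number $\kappa=O(\log N)$ of steps. The first $N$ accesses load the input. To supply it, let $\hat\xi$ repeat each bit of $\xi$ exactly $\kappa$ times, padded with zeros to the next power of two, $2^{\ell_1}$. After the RAM halts, the simulation idles with the answer in its first bit. Choose a power of two $t=\tilde O(N^{1+\alpha})$ that exceeds both $2^{\ell_1}$ and the number of steps needed. Each step performs word operations on polylogarithmically many bits, which gives the circuits. ∎

### A.2 Routing without collisions

Identify $[0,2^\ell)$ with $\{0,1\}^\ell$, numbering bit positions from the least significant. For a step $i<t$ and $0\le d\le\ell$, let $p_d(i)$ be the number formed by the top $d$ bits of $a_i$. Define
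$$r_d(i)=|\{i'<i:p_d(i')=p_d(i)\}|,\qquad \pi_d(i)=p_d(i)\,2^{\ell-d}+r_d(i).$$
Since addresses are distinct, $r_d(i)<2^{\ell-d}$. Hence $\pi_d$ is injective, $\pi_0(i)=i$, and $\pi_\ell(i)=a_i$.

For $d<\ell$, let $b_d(i)$ be the bit of $a_i$ that follows its top $d$ bits. For $0\le k\le\ell-d$, obtain $\pi_{d,k}(i)$ from $\pi_d(i)$ by replacing its $k$ lowest bits with those of $\pi_{d+1}(i)$. Thus $\pi_{d,0}=\pi_d$ and $\pi_{d,\ell-d}=\pi_{d+1}$.

**Lemma A.2.** The map $\pi_{d,k}$ is injective on the steps with a given value of $b_d$.

*Proof.* Suppose $i<i'$ have the same $b_d$ and the same image. The top $d$ bits of the image give $p_d(i)=p_d(i')$, so also $p_{d+1}(i)=p_{d+1}(i')$. Agreement in positions $k$ and above gives $r_d(i')-r_d(i)<2^k$. Counting the steps in $[i,i')$ with each of the two prefixes yields
$$1\le r_{d+1}(i')-r_{d+1}(i)\le r_d(i')-r_d(i)<2^k.$$
Agreement in the $k$ lowest positions makes $r_{d+1}(i')-r_{d+1}(i)$ a multiple of $2^k$, a contradiction. ∎

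### A.3 Arrays on the cube

We use $O(\ell^2)$ partially defined arrays indexed by $\{0,1\}^\ell$. The input array is $\mathsf I[w]=\hat\xi_{w\bmod2^{\ell_1}}$, defined for all $w$. The other *intended entries* are as follows, for each step $i<t$ and with $b=b_d(i)$:
$$\mathsf S[i]=s_i,\qquad \mathsf A_d[\pi_d(i)]=a_i,\qquad \mathsf M_d[\pi_d(i)]=m_i,\qquad \mathsf C_d[\pi_d(i)]=(c_0,c_1),$$
$$\mathsf F_{d,b,k}[\pi_{d,k}(i)]=(a_i,\pi_{d+1}(i)),\qquad \mathsf B_{d,b,k}[\pi_{d,k}(i)]=m_i.$$
Here $c_\beta$ counts the steps $i'<i$ with $p_d(i')=p_d(i)$ and $b_d(i')=\beta$. The arrays $\mathsf C,\mathsf F,\mathsf B$ exist only for $d<\ell$. All other entries are undefined. By Lemma A.2, no entry has two intended values.

Initially only $\mathsf I$ and $\mathsf S[0]$ are set. Each assignment below may fire once all entries that it reads or tests have been set.

1. **Steps.** Set $\mathsf A_0[w]:=\mathrm{addr}(\mathsf S[w])$. For $0<w<t$, set $\mathsf S[w]:=\mathrm{next}(\mathsf S[w-1],\mathsf M_0[w-1],\mathsf I[w-1])$.

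2. **Counters.** Suppose $\mathsf A_d[w]$ is set. If the $\ell-d$ lowest bits of $w$ are zero, set $\mathsf C_d[w]:=(0,0)$. Otherwise obtain $\mathsf C_d[w]$ from $\mathsf C_d[w-1]$ by incrementing coordinate $b$, where $b$ is the bit following the top $d$ bits of $\mathsf A_d[w-1]$.

3. **Requests.** If $b$ follows the top $d$ bits of $\mathsf A_d[w]$, set $\mathsf F_{d,b,0}[w]:=(\mathsf A_d[w],z)$. Here $z$ consists of the top $d+1$ bits of $\mathsf A_d[w]$, followed by coordinate $b$ of $\mathsf C_d[w]$ written in $\ell-d-1$ bits.

   For $k<\ell-d$, copy $\mathsf F_{d,b,k}[w]=(a,z)$ to $\mathsf F_{d,b,k+1}[w']$, where $w'$ is $w$ with bit $k$ replaced by bit $k$ of $z$. Set $\mathsf A_{d+1}[w]$ to the first component of $\mathsf F_{d,b,\ell-d}[w]$.

4. **Lookup.** Suppose $\mathsf A_\ell[w]$ is set. Set $\mathsf M_\ell[w]:=\mathsf S[w]$ if $w<t$, and $\mathsf M_\ell[w]:=0$ otherwise.

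5. **Replies.** Suppose $\mathsf F_{d,b,k}[w]$ is set. If $k=\ell-d$, set $\mathsf B_{d,b,k}[w]:=\mathsf M_{d+1}[w]$. Otherwise set $\mathsf B_{d,b,k}[w]:=\mathsf B_{d,b,k+1}[w']$, with $w'$ as in item 3. Finally, set $\mathsf M_d[w]:=\mathsf B_{d,b,0}[w]$.

**Lemma A.3.** These assignments set exactly the intended entries, to their intended values.

*Proof.* An assignment that reads intended values writes an intended value. For item 2, this holds because when $r_d(i)>0$, the index $\pi_d(i)-1$ belongs to the preceding step with the same prefix. For item 3, note that $c_b=r_{d+1}(i)$. The remaining cases follow from the definitions.

To see that every intended entry is set, use induction on $i$. Suppose $\mathsf S[0],\dots,\mathsf S[i]$ and all entries of earlier steps are set. Items 1–3 set the $\mathsf A$, $\mathsf C$ and $\mathsf F$ entries of step $i$, in increasing order of $d$ and $k$. Item 4 then applies, since $a_i\le i$ or $a_i\ge t$. Item 5 carries the reply back to $\mathsf M_0[i]$. If $i+1<t$, item 1 now sets $\mathsf S[i+1]$. ∎

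### A.4 Proof of Proposition 4.2

A *subcube* is obtained by fixing some bits of the index. The assignments split into polylogarithmically many *elementary* ones of the form
$$\text{for all }w\in Q:\quad \mathsf X[w]:=\phi\big(\mathsf X_1[w\oplus\mu_1],\dots,\mathsf X_r[w\oplus\mu_r]\big)\quad\text{if }\psi=1.$$
Here $Q$ is a subcube, the masks $\mu_j$ are constant, and $\phi,\psi$ are circuits of polylogarithmic size in the listed operands. Indeed, subtracting one is a constant mask once the position of the lowest $1$ in $w$ is fixed. Replacing bit $k$ is a constant mask once its old and new values are fixed, and $\psi$ checks the new value. The condition $w<t$ fixes the top bit.

We may assume that all gates have fan-in at most two. We may also assume that every operand bit $z$ has a path to the output of $\psi$, by conjoining $\psi$ with $z\vee\neg z$.

Introduce a sort for each statement "bit $j$ of array $\mathsf X$ is $\beta$". For each elementary assignment, introduce a sort for each statement "gate $q$ has value $\beta$". An *atom* is a pair $(\sigma,w)$ of a sort and an index. We use three kinds of implications:

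- an operand bit gives the value of the corresponding input gate;
- values for all inputs of a gate give its value;
- an output bit of $\phi$, together with $\psi=1$, gives the corresponding bit of the target.

Repeating a premise if necessary, we obtain polylogarithmically many rules of the form
$$\text{for all }w\in Q:\quad(\sigma_1,w\oplus\mu_1)\wedge(\sigma_2,w\oplus\mu_2)\Rightarrow(\sigma_3,w).\tag{2}$$
Constant gates and the bits of $\mathsf S[0]$ and $\mathsf I$ are facts.

The atom for $\psi=1$ can be derived only after a value for every operand bit has been derived. By induction and Lemma A.3, the derivable array atoms are exactly the true statements about intended entries. In particular, "the first bit of $\mathsf S[t-1]$ is $1$" is derivable exactly when $\xi\in\mathcal L$.

Now write $w=(u,v)$, where $v$ consists of the $\ell_1$ lowest bits. Every subcube splits as $Q^R\times Q^C$, and every mask splits as $(\mu^R,\mu^C)$. Take row states $(\sigma,u)$ and, disjointly, column states $(\sigma,v)$, both of sort $\sigma$. Give rule (2) the row instances
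$$\big((\sigma_1,u\oplus\mu_1^R),(\sigma_2,u\oplus\mu_2^R),(\sigma_3,u)\big),\qquad u\in Q^R,$$
and the analogous column instances for $v\in Q^C$.

Each family of facts also holds on a product set. For the input this is because $\mathsf I[(u,v)]=\hat\xi_v$ does not depend on $u$. Represent such a family by a rule with instances $(o,o,(\sigma,u))$ and $(o,o,(\sigma,v))$, where $u$ and $v$ range over the two factors.

By induction on derivations, the pair $((\sigma,u),(\sigma,v))$ is derivable exactly when the atom $(\sigma,(u,v))$ is. Take the accepting atom as the goal. Each of the polylogarithmically many rules has at most $2^{\ell-\ell_1}$ row instances and $2^{\ell_1}$ column instances. Listing them takes time $\tilde O(N)$. ∎

## B Proof of Proposition 4.3

Added isolated nodes are treated as one-node cells without variables.

### B.1 A derivable goal is detected

Fix a derivation of the goal. Each instance in it shares a state with an instance that uses its conclusion, and the goal states occur in the final rule. All equations of the derivation therefore lie in the component that we kept. We work inside this component.

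Let $\chi$ be the stable coloring of $\mathsf{Cart}(\mathcal T)$, and write $\chi(x,y)$ for $\chi(\{x\},y)$. When we say that a color *determines* a quantity, we mean through the same function in $G$ and $H$.

Horizontal messages let the color of $(S,y)$ determine the label of $y$ and the labels of the nodes of $S$ nearest to $y$. It thus determines whether $S$ is a flagged singleton $\{x\}$ and, if so, the cells of $x$ and $y$. Stability gives:

$(\star)$ For flagged $x$ and any cell $c$, the color $\chi(x,y)$ determines the multiset of colors $\chi(x,y')$ over the neighbors $y'\in c$ of $y$. If $c$ is flagged, it also determines the multiset of colors $\chi(x',y)$ over the neighbors $x'\in c$ of $x$.

Call a pair of variables $(a,a')$ *visible* if, for some flagged occurrence cell $c$ of $a$ and some occurrence cell $c'$ of $a'$, the color $\chi(x,y)$ determines the *offset* $x(a)+y(a')$ on $c\times c'$. Consecutive occurrence cells are joined by a value-preserving matching, and the flagged occurrences are consecutive. By $(\star)$, visibility for one such pair of cells implies it for all of them.

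If $a$ has a flagged occurrence, then $(a,a)$ is visible: inside that cell, the initial color tells whether $x=y$. This applies to $o$, to $f$, and to the keys of the rules that we use.

Consider a row equation on $(a,b,c)$ and a column equation on $(a',b',c')$, both with right-hand side zero in both graphs. Suppose $(a,a')$ and $(b,b')$ are visible. For nodes $x,y$ in the two equation cells, apply $(\star)$ once vertically and once horizontally. It follows that $\chi(x,y)$ determines the first two offsets. It therefore determines the third, which is their sum.

Now let $x_0,y_0$ lie in the occurrence cells of $c,c'$ in these equations. By $(\star)$, the color $\chi(x_0,y_0)$ determines the colors of the pairs of equation nodes $x\sim x_0$, $y\sim y_0$. Such pairs exist, and each has third offset $x_0(c)+y_0(c')$. Hence $(c,c')$ is visible.

Apply this inference to the seven equations (1) in order, and use induction along the derivation. The goal pair is visible. The first six equations of the final instances $e,e'$ then make $(e_1,e_1')$ and $(e_2,e_2')$ visible. The pair $(f,f)$ is visible too.

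For $x$ in the final row equation and $y$ in the final column equation, $\chi(x,y)$ thus determines all three offsets. Their sum is $0$ in $G$ and $1$ in $H$. The color of such a pair in $G$ does not occur in $H$. ∎

### B.2 A closed relation on variables

From now on, assume that the goal is not derivable. Give each key its own sort. For an instance $e$ of $\rho$, give $e_{jh}$ the new sort $(\rho,j,h)$ and $e_j$ the new sort $(\rho,j)$.

Two equations have the same *shape* if they occupy the same place in (1) for instances of the same rule. Inspection of (1) shows that each equation has three different sorts, and that equations sharing two sorts have the same shape.

**Lemma B.1.** There is a reflexive, symmetric relation $D$ on variables, relating only variables of the same sort, with these properties.

1. Any two equations have $0$, $1$ or $3$ related pairs of variables.
2. The two final equations have exactly one related pair.

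*Proof.* On states, let $D$ be the least reflexive relation closed under the following inference. If $(a_1,a_2,a_3)$ and $(a_1',a_2',a_3')$ are instances of one rule, from either side, and their first two pairs are related, then so is the third. This relation is symmetric and preserves sorts.

A related pair in $R\times C$ must arise from a row instance and a column instance. Since $o$ is alone in its sort, each premise pair lies in $R\times C$ or equals $(o,o)$. By induction, every related pair in $R\times C$ is derivable. So the goal is not in $D$.

Relate each key to itself. For instances $e,e'$ of the same rule, let $P_j$ be the statement $(a_j,a_j')\in D$. For $j,h\in\{1,2\}$, relate $e_{jh}$ to $e_{jh}'$ exactly when $P_j$ holds. Relate $e_j$ to $e_j'$ exactly when
$$E_j:=P_j\vee(P_{3-j}\wedge P_3)$$
holds. The extended relation is still reflexive and symmetric.

Equations of different shapes have at most one related pair. For equations of the same shape, the three pairs have the truth values
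$$(P_j,\text{true},P_j),\qquad(P_j,P_j,E_j),\qquad\text{or}\qquad(E_1,E_2,P_3).$$
The first two triples never have exactly two true entries, since $P_j$ implies $E_j$. For the third, if $P_3$ holds, then $E_1=E_2=P_1\vee P_2$. If $P_3$ fails, then $E_j=P_j$, and $P_1,P_2$ are not both true. This proves property 1.

For the two final instances, $P_1$ and $P_2$ are false. Only $(f,f)$ is related, which proves property 2. ∎

The only other equation with the shape of the final row equation is the final column equation. Consequently, **in each of $G$ and $H$, two equations with three related pairs have the same right-hand side.**

### B.3 A common stable coloring

For nodes $x,y$ of the same graph, define $\mathrm{tp}(x,y)$ to consist of their two cells and the offsets $x(a)+y(a')$ for all related variables $a,a'$ of these cells. Since sorts within a cell are distinct, the related pairs form a partial matching. Types have three properties, each holding through the same functions in $G$ and $H$.

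**(P1)** *The type of $(x,y)$ determines the labels, equality, adjacency, and the types of $(y,x)$, $(x,x)$ and $(y,y)$. The type of an adjacent pair depends only on its cells.*

Two nodes are equal exactly when they share a cell and all offsets vanish. For linked cells, the only related pair is their common variable with itself, and adjacency means that its offset vanishes. The other assertions follow from the symmetry and reflexivity of $D$.

**(P2)** *For every cell $c$, the type of $(x,y)$ determines $\{\!\{\mathrm{tp}(x',y):x'\in c,\ x'\sim x\}\!\}$.*

We may assume that $c$ is linked to the cell of $x$. If $c$ is an occurrence cell, there is one neighbor $x'$, and its offsets are among those of $x$.

Otherwise $c$ is an equation cell and $x$ is an occurrence node of one of its variables $a$. The two neighbors agree on $a$ and differ on both other variables. Consider the related pairs between $c$ and the cell of $y$.

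- With no related pair, there are no offsets.
- With one pair that involves $a$, its offset is that of $(x,y)$.
- With one pair that does not involve $a$, each offset occurs once.
- With three pairs, the right-hand sides agree, so the offsets sum to zero. The offset at $a$ is that of $(x,y)$, and each of the two completions occurs once.

Lemma B.1 excludes the remaining case.

**(P3)** *The multiset $\{\!\{\mathrm{tp}(x,y):x\in c\}\!\}$ depends only on $c$ and the cell of $y$.*

With no related pair there are no offsets. With one, the two offsets are equally frequent. With three, each of the four offset vectors of sum zero occurs once.

By symmetry, (P2) and (P3) also hold in the second coordinate.

**The test $\mathsf{Loc}$.** By (P1), the initial color is a function of the type. By (P1)–(P3), every update preserves this property. By (P3), the multiset of colors in row $x$ depends only on the cell of $x$. Corresponding cells have equal sizes, so $G$ and $H$ are not separated.

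**The test $\mathsf{CS}^+$.** Give $(\{x\},y)$ the type $\mathrm{tp}(x,y)$. For $\mathcal T_{\rm flag}$, let the type of $(S_0,y)$ record only $S_0$ and the cell of $y$.

By (P1), (P2) and induction on the distance, $\mathrm{tp}(x,y)$ determines the distance between $x$ and $y$. Since $S_0$ is a union of cells, (P3) shows that the cell of $y$ determines its multiset of distances to $S_0$. The initial color is therefore a function of the type.

All nodes of one cell, in either graph, have equally many neighbors in each other cell. In particular, the flagged nodes adjacent to $S_0$ form a union of cells. We check that the type determines each aggregation.

- In a singleton row, the horizontal and vertical multisets are given by (P2). There may be one additional vertical neighbor $(S_0,y)$, whose presence and type depend only on the two cells.
- In row $S_0$, the horizontal multiset depends only on the cell of $y$. So does the vertical multiset, by (P3).
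- The aggregation over $S'\ni y$ reads $(\{y\},y)$ or $(S_0,y)$. The aggregation over the nodes of $S$ reads $(\{x\},x)$, or all $(S_0,y')$ with $y'\in S_0$. The orbit tags record only set sizes, memberships and equalities. The tagged multisets are thus determined by the type.

The stable color is again a function of the type. By (P3), corresponding rows have equal multisets of colors, so the graphs are not separated. ∎

## C Proofs of Section 4.3

### C.1 Proof of Theorem 4.4

**Upper bound.** Form a directed graph on the pairs $(S,v)$ of both inputs, with arcs to horizontal and vertical neighbors. For $\mathsf{CS}$, add an arc from $(S,v)$ to $(S_v,v)$, where $S_v$ is the super-node containing $v$. Also add an arc to a new node $h_S$, which has arcs to all $(S,v')$ with $v'\in S$. Distinguish the kinds of arcs by subdividing them with colored nodes.

The orbit tags add no information to this graph. The nodes $h_S$ supply the sizes of the super-nodes, the initial color records whether $v\in S$, and the message with $v'=v$ carries the pair's own color. Color refinement on this graph therefore gives the stable partition of the test.

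There are $O(n^{1+\alpha})$ arcs, so refinement takes time $O(n^{1+\alpha}\log n)$ [5]. The readouts can be compared by sorting within the same bound.

**Hardness.** Apply Proposition 4.2 and construct $G$ and $H$. This takes time $\tilde O(N)$ and produces $\tilde O(N)$ nodes, of which $\tilde O(N^\alpha)$ are flagged. Add isolated unflagged nodes until $n\ge N$ and $n^\alpha$ exceeds the number of flagged nodes. Since $\alpha>0$ is fixed, we still have $n=\tilde O(N)$.

Both graphs now lie in $\mathcal G(\mathcal T,\alpha)$. By Proposition 4.3, an intermediate test separates them exactly when $\xi\in\mathcal L$.

**Lower bound.** Take the language and the constant $a$ of Fact 3.1 for $\gamma=1+\alpha$. For some constant $c$, both the reduction time and $n$ are $O(N\log^cN)$. An algorithm for the test with running time $O(n^{1+\alpha}/\log^Cn)$ would decide the language in time
$$O\big(N\log^cN+N^{1+\alpha}\log^{2c-C}N\big).$$
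For $C=2c+a$ this contradicts Fact 3.1. ∎

### C.2 Proof of Theorem 4.5

**The network.** It reads four bits of each label. Two bits give the *kind*: equation, or occurrence in position $1$, $2$ or $3$. The other two are the flag and a *final* bit.

The aggregation over the nodes of $S$ lets each pair $(S,v)$ see whether its row is a flagged singleton $\{u\}$ and, if so, read the label of $u$. The network has four Boolean channels $W,P,Z,Q$, all initially off. They stay off in every other row. At a pair $(\{u\},v)$ with $u$ flagged, they switch on permanently as follows.

- If $u$ is an occurrence and $v$ an equation, $P$ switches on when $W$ is on at a horizontal neighbor.
- If $u$ and $v$ are equations, $Z$ switches on when $P$ is on at two or more vertical neighbors.
- If $u$ is an occurrence and $v$ an equation, $Q$ switches on when $Z$ is on at a vertical neighbor.
- If $u$ and $v$ are occurrences, $W$ switches on when $u=v$, or when $W$ is on at a horizontal or vertical neighbor. It also switches on when $u$ and $v$ have the same position and $Q$ is on at a horizontal neighbor.

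The readout counts the pairs at which $Z$ is on and $u,v$ are distinct final nodes. Every condition is a Boolean combination of fixed thresholds on integer sums. Sum aggregation and a fixed ReLU network implement them exactly.

Each channel switches at most once at each pair, so a fixed point is reached. Notifying the neighbors of a pair whenever one of its channels switches computes this fixed point in time linear in the size of the product. This proves part 1.

**The inputs.** Given a pair system, let $K$ be the graph whose nodes are the cells kept in Section 4.2 and whose edges are the links. It has maximum degree three. Number the positions in each equation as written in (1), keep the flags, and mark the two final equations as final. This uses at most $16$ labels.

**A derivable goal gives output one.** For variables $a,a'$, suppose $W$ is on at one pair consisting of a flagged occurrence of $a$ and an occurrence of $a'$. It then spreads along the two paths to all such pairs. It is on at $(u,u)$ for every flagged occurrence $u$.

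Suppose $W$ is on for two corresponding positions of a row equation and a column equation. Then $P$, $Z$ and $Q$ switch on in turn, and $W$ switches on for the third position. The induction of Appendix B.1 now shows that $Z$ switches on at the pair of final equations.

**Otherwise the output is zero.** Take $D$ from Lemma B.1. We show by induction on time that $W$ is on only at occurrences of related variables.

The diagonal and the spreading along paths preserve this property. If $Z$ switches on at two equations, they have at least two related pairs. By Lemma B.1 they have three, so they have the same shape and their corresponding positions are related. Any $W$ switched on through $Q$ therefore also satisfies the claim. The two final equations have only one related pair, so $Z$ never switches on there.

Padding $K$ with isolated, unflagged equation nodes does not change the output. Parts 2 and 3 now follow from Proposition 4.2 and Fact 3.1 exactly as in Appendix C.1. ∎

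### C.3 Proof of Corollary 4.6

Run the deterministic $\tilde O(N)$-time reduction, which produces graphs with $n=\tilde O(N)$ nodes, and then run the assumed algorithm once. The total time is $\tilde O(N^{2-\varepsilon})$ and the error probability is unchanged. ∎
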